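# The Limits of the Differentially Oblivious Shuffle in One-Shot Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially oblivious (DO) shuffler permutes the clients' messages, but may leak information that is $\epsilon_1$-differentially private with respect to swapping two of them. It has been open whether such a shuffler can stand in for a perfect one at comparable privacy and utility. We show that it cannot in the standard one-shot model, where all messages pass through one shuffle and privacy must hold for every DO shuffler, including those whose leakage depends on message contents.

Every $(1,\delta)$-private protocol in this model with $n$ clients, $N$ messages in total and $\delta\ll1/n$ is statistically close to a *locally* private protocol with parameter $O(\log n\log N/\epsilon_1)$. For high-dimensional mean estimation with polynomially many messages, constant $\epsilon$, small inverse-polynomial $\delta$ and $n^{-0.9}\le\epsilon_1\le\epsilon/2$, the optimal squared error is $\Theta(\min\{1,d\epsilon_1/(n\log n)\})$. A perfect shuffler gives $\widetilde O(d/n^2)$. Hence a nearly $n$-fold privacy loss is unavoidable when general shuffle protocols are moved to this model, even if they are redesigned with polynomially many messages.

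The one-shot restriction is essential. One statistical DO shuffle of random bits with $\epsilon_1=O(\epsilon/\log(1/\delta))$ and small failure probability, followed by one direct message, recovers error $\widetilde O(d/(n\epsilon)^2)$. For constant $\epsilon_1$, logarithmically many such shuffles give statistically secure aggregation.

## 1 Introduction

In the shuffle model of differential privacy (DP) [8, 12], each client sends randomized messages to a trusted shuffler, and the server sees them in random order. With enough messages per client, the model matches the accuracy of a trusted curator on tasks such as the vector averaging used in federated learning [2].

Perfect anonymity is expensive, and Gordon et al. [21] and Bünz et al. [9] built cheaper *differentially oblivious* shufflers. These only promise that exchanging two honest messages changes the adversary's view by an $(\epsilon_1,\delta_1)$-DP amount. Zhou and Shi [26] proved that every DO shuffler amplifies local differential privacy (LDP) as well as a perfect one, up to an additive $(\epsilon_1,\delta_1)$. They also gave nearly optimal multi-message protocols for real summation and histograms. These results suggest a positive answer to the question behind their work:

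> *Is the DO-shuffle model about as powerful as the shuffle model?*

For a general protocol, the known argument exchanges messages one pair at a time and multiplies $\epsilon_1$ by the number of exchanges. Zhou and Shi conclude with a quantitative form of the question:

> *Can general shuffle protocols use a DO shuffler without an $n$-fold privacy loss?*

### 1.1 Our Results and Contributions

We answer both questions in the negative for the one-shot model of [26]. Below, a one-shot protocol uses private coins and sends all of its $N$ messages through one shuffle. It is *$(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers* if it is private with every $(\epsilon_1,0)$-DO shuffler. Our lower bounds need no corrupted clients and no unbiasedness assumption.

First, such protocols are essentially local.

**Theorem 1 (Collapse to the local model).** *Let $0<\epsilon_1\le1$ and $0<\beta\le1/2$. Suppose a one-shot protocol is $(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers. Then each client's randomizer is, on every input, within statistical distance $2\beta+2\delta$ of a pure $\epsilon_0$-LDP randomizer, where*
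$$\epsilon_0=\frac{8(\epsilon+\ln(1/\beta))\ln N}{\epsilon_1}.$$

The number of messages enters only through its logarithm. Nothing similar holds for a perfect shuffler, where even protocols with $O(1)$ messages per client need not be locally private for any parameter [4]. As one consequence, selection among $d$ candidates with polynomially many messages needs $\widetilde\Omega(\epsilon_1d)$ clients (Corollary 8). With a perfect shuffler, $\widetilde O(\sqrt d)$ suffice.

Second, we determine the cost for mean estimation. Each client holds a unit vector in $\mathbb R^d$, and the *error* is the worst-case expected squared distance between the output and the average input.

**Theorem 2 (Mean estimation).** *Let $\epsilon,\epsilon_1\in(0,1]$, $\delta\le\epsilon/d$ and $\kappa=1+(\epsilon/\epsilon_1)\ln N$. Suppose $n\ge640$ and $d\ge1536\kappa$. Every one-shot protocol that is $(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers has error at least*
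$$\frac1{1024}\min\Big\{1,\frac{d}{n\kappa}\Big\}.$$
*This holds even if privacy is required only for shufflers that leak one bit, whose bias is computed from $n^2N^{2\ln d/\epsilon_1}$ runs of the protocol's analyzer.*

For constant $\epsilon$, the local model has error $\Theta(d/n)$ [6, 14] and the shuffle model achieves $O(d\log(1/\delta)/n^2)$ [2]. Thus with polynomially many messages and $\epsilon_1=1/\mathrm{polylog}(n)$, a DO shuffler recovers only a polylogarithmic part of this nearly $n$-fold gap. In that regime, and for $d\le\mathrm{poly}(n)$, the hard shuffler runs the analyzer quasi-polynomially often, so the obstacle is not only information-theoretic. Corollary 10 shows that the bound is tight up to a constant factor over a wide range.

**Corollary 3 (The $n$-fold loss is necessary).** *Let $d=n$ and $K\ge1$. In the shuffle model there is a $(1/2,1/n)$-DP mean estimation protocol with error $O(\log n/n)$. If a one-shot protocol with $\mathrm{poly}(n)$ messages has error $O(\log n/n)$ and is $(1/2+K\epsilon_1,1/n)$-DP for $\epsilon_1$-DO shufflers at $\epsilon_1=1/(2K)$, then $K=\Omega(n/\log^2n)$.*

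Third, the barrier disappears if the clients shuffle only random bits and use their data afterwards.

**Theorem 4 (Shuffling before the data).** *Let $G$ be a finite abelian group and $0<\delta<1/2$. Given a statistical $(\epsilon_1,\delta_1)$-DO shuffler, there are protocols for summing the clients' inputs in $G$ in which each client shuffles input-independent messages and afterwards sends one group element directly to the server. They tolerate the same adversaries as the shuffler.*

*(a) Let $h=\lceil\log_2(8/\delta)\rceil$, $0<\epsilon_1\le1/(4h)$ and $\delta_1\le\delta/(20h)$. With one shuffle of $O(\epsilon_1^{-2}\log|G|\log(1/\delta))$ messages per client, the views on two inputs that have the same sum and differ in two honest clients are $(4h\epsilon_1,\delta)$-close.*

*(b) Let $\epsilon_1$ be any constant and $\delta_1\le1/8$. With $O(\log(n/\delta))$ consecutive shuffles of $O(\log|G|)$ messages per client, the views on any two honest inputs with the same sum are within statistical distance $\delta$.*

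The loss in part (a) does not depend on $G$, which yields nearly central accuracy for mean estimation (Corollary 13). Part (b) simulates every shuffle protocol with a finite message space (Corollary 14).

**Scope.** The lower bounds concern the DO *definition*, used as a black box, as in the theorems of [26]. Our hard shuffler's leakage depends on the contents of the messages, which the definition allows. We do not attack any particular implementation. Zhou and Shi also ask about the $n$-fold loss for single-message protocols specifically, and we do not address that variant.

## 2 Preliminaries and Definitions

Appendix A lists the standard DP facts that we use. Message spaces and views are countable.

### 2.1 DO Shufflers and One-Shot Protocols

There are $n\ge2$ clients with $m$ message slots each, and $N=nm$. A protocol with a varying number of messages is padded with dummies. For $\mathbf y\in\mathcal Y^N$, let $\mathbf y_i\in\mathcal Y^m$ be the block of client $i$. Let $\mathrm{dist}(\mathbf y,\mathbf y')$ be the least number of transpositions of slots that turn $\mathbf y$ into $\mathbf y'$, or $\infty$ if the multisets differ.

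**Definition 5 (DO shuffler [21, 26]).** A protocol $\Phi$ is a statistical $(\epsilon_1,\delta_1)$-DO shuffler against $t$ corruptions if:

1. When all parties are honest, the server receives a random permutation of the $N$ messages.
2. For every adversary controlling the server and at most $t$ clients, the views on any two honest message vectors that differ by one transposition are $(\epsilon_1,\delta_1)$-close.

The adversary may be semi-honest or malicious. Our protocols inherit whichever guarantee $\Phi$ has.

**Definition 6 (One-shot protocol).** Client $i$ computes $\mathbf y_i=\mathcal R_i(x_i)\in\mathcal Y^m$ with private coins. The clients run $\Phi$ once on $\mathbf y$, and the server applies an analyzer $\mathcal A$ to the result. The protocol is *$(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers* if, for every $(\epsilon_1,0)$-DO shuffler and with no corrupted clients, the server's views on inputs differing in one client are $(\epsilon,\delta)$-close. Accuracy is measured with a uniformly random permutation.

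Allowing $\delta_1>0$ or corruptions only makes privacy harder to achieve, so our lower bounds cover those settings too.

## 3 One-Shot DO-Shuffle Protocols Are Locally Private

### 3.1 Background on Lower Bounds in the Shuffle Model

Cheu et al. [12] showed that a single-message shuffle protocol is $(\epsilon+\ln n,\delta)$-LDP. Chen et al. [11] treated $m$ messages by observing that a client's messages are one of at most $N^m$ tuples from the shuffled pool. This bounds the randomizer by about $N^m$ times a fixed distribution, which says little once $m$ is large.

We count swaps instead of messages. A DO shuffler may leak, with noise, the swap distance from $\mathbf y$ to any set. To survive this, the message vectors on neighboring inputs must typically be about $1/\epsilon_1$ swaps apart or fewer. Only $N^{O(1/\epsilon_1)}$ vectors lie that close to a given one, however many messages each client sends.

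### 3.2 The Collapse Theorem

We use a simple family of shufflers. Call $\psi:\mathcal Y^N\to[1,H]$ *smooth* if $\psi(\mathbf y)\le e^{\epsilon_1}\psi(\mathbf y')$ whenever $\mathrm{dist}(\mathbf y,\mathbf y')=1$. The shuffler $\Phi_\psi$ outputs a uniform permutation of $\mathbf y$. It also gives the server an independent bit that equals $1$ with probability $g(\mathbf y)=\psi(\mathbf y)/(2H)$.

This shuffler is $(\epsilon_1,0)$-DO. The permuted output is unaffected by a transposition, and smoothness handles the outcome $1$. For the outcome $0$, since $g\le1/2$,
$$g(\mathbf y')-g(\mathbf y)\le(1-e^{-\epsilon_1})g(\mathbf y')\le(e^{\epsilon_1}-1)(1-g(\mathbf y')).$$
Hence $1-g(\mathbf y)\le e^{\epsilon_1}(1-g(\mathbf y'))$.

Fix any input vector $\mathbf x^*$. Define a reference distribution $Q_i$ on $\mathcal Y^m$ as follows.

1. Sample the messages $\mathbf y$ of all clients on input $\mathbf x^*$.
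2. Sample $J\ge0$ with $\Pr[J=j]=2^{-j-1}$.
3. Apply $J$ independent uniform transpositions to $\mathbf y$, and output the $i$-th block.

Put $\theta=\epsilon_1/(2\ln N)$. Note that $\theta\le1$.

**Lemma 7.** *Suppose the protocol is $(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers. For every client $i$, input $x$, function $a:\mathcal Y^m\to[0,\infty)$ and $H\ge1$,*
$$\mathbb E_{Y\sim\mathcal R_i(x)}\min\{a(Y)^\theta,H\}\le e^\epsilon\big(1+2\,\mathbb E_{Q_i}a\big)^\theta+2\delta H.$$
*The proof uses one shuffler $\Phi_\psi$, and $\psi$ can be computed from at most $N^{2\ln H/\epsilon_1}$ evaluations of $a$.*

*Proof.* Define
$$\psi(\mathbf y)=\max\Big\{1,\ \max_{\mathbf y'}\ \min\{a(\mathbf y'_i)^\theta,H\}\,e^{-\epsilon_1\mathrm{dist}(\mathbf y,\mathbf y')}\Big\}.$$
By the triangle inequality, $\psi$ is smooth. Only vectors within distance $\ln H/\epsilon_1$ of $\mathbf y$ affect the maximum, and there are at most $N^{2\ln H/\epsilon_1}$ of them.

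Let $\mathbb E_*$ denote expectation over the messages on input $\mathbf x^*$. Let $\mathbb E_x$ denote the same after client $i$'s input is replaced by $x$. Privacy of the bit leaked by $\Phi_\psi$ gives
$$\mathbb E_x\psi\le e^\epsilon\,\mathbb E_*\psi+2\delta H.$$
Taking $\mathbf y'=\mathbf y$ shows that $\mathbb E_x\psi$ is at least the left side of the lemma.

It remains to bound $\mathbb E_*\psi$. Let $W(\mathbf y,\mathbf y')$ be the probability that the transpositions in steps 2 and 3 take $\mathbf y$ to $\mathbf y'$. If $\mathrm{dist}(\mathbf y,\mathbf y')=j$, then
$$W(\mathbf y,\mathbf y')\ge2^{-j-1}\binom N2^{-j}\ge\tfrac12N^{-2j}.$$
Since $e^{-\epsilon_1/\theta}=N^{-2}$, replacing the maxima by sums yields
$$\psi(\mathbf y)^{1/\theta}\le1+\sum_{\mathbf y'}a(\mathbf y'_i)N^{-2\,\mathrm{dist}(\mathbf y,\mathbf y')}\le1+2\sum_{\mathbf y'}W(\mathbf y,\mathbf y')\,a(\mathbf y'_i).$$
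Therefore $\mathbb E_*\psi^{1/\theta}\le1+2\,\mathbb E_{Q_i}a$. Jensen's inequality gives $\mathbb E_*\psi\le(1+2\,\mathbb E_{Q_i}a)^\theta$. ∎

**Proof of Theorem 1.** Write $Q=Q_i$, let $P_x$ be the law of $\mathcal R_i(x)$, and set $\Lambda=3(e^\epsilon/\beta)^{1/\theta}$. We claim that every set $S$ satisfies
$$P_x(S)\le\Lambda Q(S)+\beta+2\delta.$$
This is trivial if $\Lambda Q(S)\ge1$. Otherwise, apply Lemma 7 with $a=\Lambda\mathbf 1_S$ and $H=\Lambda^\theta$. This gives $P_x(S)\le e^\epsilon(3/\Lambda)^\theta+2\delta=\beta+2\delta$.

By the claim, $b_x=\sum_y(P_x(y)-\Lambda Q(y))_+$ is at most $\beta+2\delta$. Define
$$P'_x=(1-\beta)\big(\min\{P_x,\Lambda Q\}+b_xQ\big)+\beta Q.$$
This distribution is within distance $b_x+\beta$ of $P_x$, and $\beta Q\le P'_x\le(\Lambda+1)Q$. So $x\mapsto P'_x$ is pure LDP with parameter
$$\ln\frac{\Lambda+1}\beta\le\ln4+\frac{\epsilon+\ln(1/\beta)}\theta+\ln\frac1\beta\le\frac{4(\epsilon+\ln(1/\beta))}\theta.\qquad∎$$

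If the clients send these modified reports directly and the server permutes the messages itself, the output distribution changes by at most $2n(\beta+\delta)$. Lower bounds for the local model therefore transfer.

For example, consider *selection*. The inputs are i.i.d. in $\{\pm1\}^d$ with independent coordinates. One unknown coordinate has mean $1/2$ and the others have mean $0$. The server must find the unknown coordinate with probability $2/3$.

**Corollary 8.** *Let $\epsilon,\epsilon_1\le1$, $\delta\le1/(32n)$ and $d\ge4$. A one-shot selection protocol that is $(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers has $n\log n=\Omega(\epsilon_1d/\log N)$.*

*Proof.* Take $\beta=1/(32n)$. The resulting local protocol has $\epsilon_0=O(\log n\log N/\epsilon_1)$ and succeeds with probability at least $1/2$.

Let $X$ be uniform and let $Y$ be a client's report on $X$. Biasing coordinate $j$ multiplies the law of $Y$ by $1+\mathbb E[X_j\mid Y]/2$. The KL divergence of the biased law from the original is thus at most $\mathbb E[\mathbb E[X_j\mid Y]^2]/4\le I(X_j;Y)/2$, by Pinsker's inequality. The coordinates are independent, so $\sum_jI(X_j;Y)\le I(X;Y)\le\epsilon_0$.

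Sum over clients, average over $j$ and apply Pinsker's inequality again. The success probability is at most $1/d+\sqrt{n\epsilon_0/(4d)}$, so $n\epsilon_0\ge d/4$. ∎

### 3.3 Application: High-Dimensional Mean Estimation

Theorem 1 loses a logarithmic factor and uses an inefficient shuffler. To avoid both, we apply Lemma 7 directly to a tracing statistic in the style of [10, 17].

**Proof of Theorem 2.** Let $\mathrm{err}$ be the protocol's error. Restrict the inputs to $\{\pm1/\sqrt d\}^d$ and rescale them to $\{\pm1\}^d$. Clip the rescaled output $\hat\mu$ to $[-1,1]^d$, which does not increase the error.

Draw $\mu$ with i.i.d. coordinates of density $\pi(u)\propto(1/4-u^2)^2$ on $[-1/2,1/2]$. This density has Fisher information $\int\pi'^2/\pi=40$. Given $\mu$, draw $X_1,\dots,X_n\in\{\pm1\}^d$ with independent coordinates and mean $\mu$, and let $Y_i=\mathcal R_i(X_i)$. Then
$$\Gamma:=\mathbb E\|\hat\mu-\mu\|^2\le2d\cdot\mathrm{err}+2d/n.$$
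If $\Gamma>d/160$, then $\mathrm{err}>1/320-1/n\ge1/640$ and we are done. So assume $\Gamma\le d/160$.

*Step 1: the output correlates with the inputs.* This is the van Trees argument [20]. Define the score $\sigma(x)_j=(x_j-\mu_j)/(1-\mu_j^2)$, and let $F(\mu)=\mathbb E[\hat\mu\mid\mu]$. Differentiating the product distribution gives
$$\sum_j\partial_jF_j(\mu)=\sum_i\mathbb E[\langle\hat\mu,\sigma(X_i)\rangle\mid\mu].$$
Integration by parts gives $\mathbb E[\partial_jF_j]=1-\mathbb E[(F_j-\mu_j)\,\pi'(\mu_j)/\pi(\mu_j)]$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\langle\hat\mu,\sigma(X_i)\rangle\ge d-\sqrt{40d\,\Gamma}\ge d/2.\tag{1}$$

*Step 2: isolate each client's contribution.* For $y\in\mathcal Y^m$, let $\phi_i(y)$ be the expected output given $\mu$ when client $i$'s messages are replaced by $y$, minus $F(\mu)$.

Given $\mu$, the score has mean zero and $\hat\mu$ depends on $X_i$ only through $Y_i$. We may therefore replace $\hat\mu$ by $\phi_i(Y_i)$ in the $i$-th term of (1). Given $\mu$, the $\phi_i(Y_i)$ are also projections of $\hat\mu-F(\mu)$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb E\|\phi_i(Y_i)\|^2\le\Gamma$.

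Define $\tilde\phi_i$ like $\phi_i$, but replace the expected output by an average over $n^2$ fresh samples of the other clients' messages, the permutation and the analyzer's coins. It is an unbiased estimate of $\phi_i$ with variance at most $d/n^2$. So
$$\sum_i\mathbb E\langle\tilde\phi_i(Y_i),\sigma(X_i)\rangle\ge\frac d2,\qquad\sum_i\mathbb E\|\tilde\phi_i(Y_i)\|^2\le\Gamma+\frac dn.\tag{2}$$

*Step 3: privacy limits the correlation.* Fix $i$, $\mu$ and the samples. Let
$$Z(x,y)=\frac{\langle\tilde\phi_i(y),\sigma(x)\rangle}{\|\tilde\phi_i(y)\|},\qquad a_x(y)=e^{Z(x,y)^2/8},$$
with $Z=0$ if $\tilde\phi_i(y)=0$.

Each coordinate of the score has absolute value at most $2$ and ranges over an interval of length at most $8/3$. Thus $Z^2\le4d$. For fixed $y$, Hoeffding's lemma gives $\mathbb E_Xe^{uZ(X,y)}\le e^{8u^2/9}$ for all real $u$. Taking $u$ to be half a standard Gaussian and averaging shows $\mathbb E_Xa_X(y)\le3/\sqrt5<3/2$.

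Apply Lemma 7 to each $a_x$ with $H=d$. Average over $x=X_i$, using concavity of $u\mapsto u^\theta$ and $\delta\le\epsilon/d$. For $Z_i=Z(X_i,Y_i)$ we obtain
$$\mathbb E\min\{e^{\theta Z_i^2/8},d\}\le B:=e^\epsilon4^\theta+2\epsilon.$$
Here $B\le13$ and $\ln B\le3\epsilon+\theta\ln4$. Jensen's inequality gives
$$\mathbb E\min\{Z_i^2/8,\ (\ln d)/\theta\}\le3\epsilon/\theta+\ln4.$$
By Markov's inequality, $Z_i^2/8$ exceeds $(\ln d)/\theta$ with probability at most $13/d$. Since $Z_i^2\le4d$,
$$\mathbb EZ_i^2\le24\epsilon/\theta+8\ln4+52\le64\kappa.\tag{3}$$
This holds for every fixing of $\mu$ and the samples, and hence on average.

*Step 4: combine.* By (2), (3) and Cauchy–Schwarz,
$$\frac d2\le\sum_i\mathbb E\big[\|\tilde\phi_i(Y_i)\|\,Z_i\big]\le\sqrt{(\Gamma+d/n)\cdot64n\kappa}.$$
It follows that $\mathrm{err}\ge d/(512n\kappa)-3/(2n)$. This is at least $d/(1024n\kappa)$ because $d\ge1536\kappa$.

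Finally, with $x$, $\mu$, $F(\mu)$ and the samples hard-wired, one evaluation of $a_x$ runs the analyzer $n^2$ times. The bound on the shuffler's cost follows from Lemma 7. ∎

**Proof of Corollary 3.** The shuffle protocol is that of [2, Theorem 2.6], which has error $O(d\log(1/\delta)/(n\epsilon)^2)$. For the lower bound, use Theorem 2 with $\epsilon=1$, so that $\kappa=O(K\log n)$. Either $n<1536\kappa$, or the error is at least $1/(1024\kappa)$. In both cases $\kappa=\Omega(n/\log n)$. ∎

## 4 Multi-message DO-shuffle Protocols

### 4.1 A matching one-shot protocol for mean estimation

For $1\le\epsilon_0\le d$, PrivUnit [3, 6] is an unbiased $\epsilon_0$-LDP randomizer $\mathcal R$ for unit vectors with variance $O(d/\epsilon_0)$. Unbiased rounding to a grid of width $1/\sqrt d$ makes its range discrete and preserves these properties.

In our protocol, each client sends $k$ independent outputs of $\mathcal R$ and the server averages all messages. The error is $O(d/(nk\epsilon_0))$.

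**Theorem 9.** *There is a constant $c>0$ such that the following holds. Let $\epsilon\le1$ and $ke^{\epsilon_0}\le cn\epsilon^2/\ln^2(4k/\delta)$. With any $(\epsilon_1,\delta_1)$-DO shuffler against $t\le n/2$ corruptions, the protocol is $(\epsilon+k\epsilon_1,\ \delta+ke^{k\epsilon_1}\delta_1)$-DP.*

*Proof.* We follow the clone decomposition of [18] and the swapping argument of [21, 26]. Suppose client 1 holds $x^b$ in world $b\in\{0,1\}$, and let $p=e^{-\epsilon_0}$.

Every other honest message can be generated as follows. With probability $p/2$ each, it is a *clone* with label $0$ or $1$, drawn from $\mathcal R(x^0)$ or $\mathcal R(x^1)$ respectively. Otherwise it is drawn from a leftover distribution. In world $b$, client 1's messages are clones with label $b$.

For each $\ell\in[k]$, record the set $C_\ell$ of clients whose $\ell$-th message is a clone, and the number of these with label $0$. Also record all leftover messages. Let $P_b$ be the law of this record in world $b$. By Fact A.3 with failure probability $\delta/(2k)$ and advanced composition, $P_0$ and $P_1$ are $(\epsilon,\delta)$-close.

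Condition on a record $w$ that is possible in both worlds, so both labels occur in each $C_\ell$. In world $b$, the labeling of $C_\ell$ is uniform subject to its count and to client 1 having label $b$. Swap client 1's $\ell$-th message with that of a uniformly random member of $C_\ell$ with the opposite label. Doing so for every $\ell$ maps one conditional distribution to the other using $k$ transpositions. The conditional laws $M_0(w)$ and $M_1(w)$ of the view are therefore $(k\epsilon_1,ke^{k\epsilon_1}\delta_1)$-close.

For any event $E$,
$$\Pr\nolimits_0[E]\le\delta+\sum_w\min\{P_0(w),e^\epsilon P_1(w)\}\,M_0(w)(E)\le e^{\epsilon+k\epsilon_1}\Pr\nolimits_1[E]+\delta+ke^{k\epsilon_1}\delta_1.$$
The other direction is symmetric. ∎

**Corollary 10 (Tight error).** *Fix $\epsilon\in(0,1]$. Let $d$ and $1/\delta$ be at most polynomial in $n$, with $\delta\le\epsilon/d$. Let $n^{-0.9}\le\epsilon_1\le\epsilon/2$ and $d\ge C\log n/\epsilon_1$ for a large enough constant $C$. Among one-shot protocols that are $(\epsilon,\delta)$-DP for $\epsilon_1$-DO shufflers and send at most $n^{c'}$ messages per client, for any fixed $c'\ge1$, the optimal error is*
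$$\Theta\Big(\min\Big\{1,\frac{d\epsilon_1}{n\log n}\Big\}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, either output $0$, or use Theorem 9 with $\epsilon/2$ in place of $\epsilon$, $k=\lfloor\epsilon/(2\epsilon_1)\rfloor$ and $\epsilon_0=0.05\ln n$. ∎

### 4.2 Secure aggregation by shuffling before the data

The hard shuffler of Section 3 sees everything that a client sends. We now hold back one message.

Fix public elements $w_1,\dots,w_L\in G$ that are *$\lambda$-biased*, meaning $|\frac1L\sum_k\chi(w_k)|\le\lambda$ for every nontrivial character $\chi$. Such a list exists with $L=O(\lambda^{-2}\log|G|)$ [1]. The shuffler may depend on it. For parameters $\eta\le1$ and $\zeta\le1/2$, take $M=O(\eta^{-2}\log(1/\zeta))$ as in Fact A.2. Client $i$ holds $x_i\in G$, and the protocol is as follows.

1. For each $k\in[L]$, client $i$ draws $M$ uniform bits and submits each bit $b$ to the shuffler as a message $(k,b)$. Let $c_{i,k}$ be its number of ones of type $k$. Its mask is $r_i=\sum_kc_{i,k}w_k$.
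2. After the shuffle has ended, client $i$ sends $z_i=x_i+r_i$ to the server.
3. The server computes $\sum_ir_i$ from the shuffled messages and outputs $\sum_iz_i-\sum_ir_i$.

Fix honest clients $i\ne j$. Let $V$ consist of the adversary's view in step 1, the sum $r_i+r_j$, and all other honest masks. Define
$$p(v,r)=\Pr[V=v,\ r_i=r],\qquad p_\Delta(v,r)=p(v,r+\Delta).$$
Write $D_\alpha(p\|q)=\sum(p-e^\alpha q)_+$, and set $\alpha=\epsilon_1+\eta$ and $\gamma=\delta_1+e^{\epsilon_1}\zeta$.

**Lemma 11 (One swap hides one generator).** *For every $k$, $D_\alpha(p\|p_{w_k})\le\gamma$.*

*Proof.* Let $\mathbf y$ be the honest messages. Obtain $\mathbf y'$ by swapping a uniformly random $(k,0)$ of client $i$ with a uniformly random $(k,1)$ of client $j$. If one of these does not exist, the swap *fails* and $\mathbf y'=\mathbf y$.

A successful swap adds $w_k$ to $r_i$ and preserves $r_i+r_j$ and the other masks. Apply the DO guarantee to each fixed pair $(\mathbf y,\mathbf y')$ and average. For any event $E$,
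$$p(E)\le e^{\epsilon_1}\Pr\big[\text{failure, or }(V(\mathbf y'),\ r_i(\mathbf y')-w_k)\in E\big]+\delta_1.$$

After a successful swap, $\mathbf y'$ is uniform given its counts. The two affected counts are $(c_{i,k}+1,c_{j,k}-1)$, and failure means that this pair is outside $\{0,\dots,M\}^2$. By Fact A.2, the pair is $(\eta,\zeta)$-close to $(c_{i,k},c_{j,k})$. So the probability on the right is at most
$$e^\eta\Pr[(V(\mathbf y),\ r_i(\mathbf y)-w_k)\in E]+\zeta=e^\eta p_{w_k}(E)+\zeta.\qquad∎$$

Writing an arbitrary shift as a sum of generators would incur a loss that grows with $|G|$. The next lemma avoids this.

**Lemma 12 (From generators to all shifts).** *For an integer $h\ge1$, put $\xi=he^{(h-1)\alpha}\gamma+(\lambda e^\alpha)^h$. For uniform $U\in G$ and every fixed $\Delta\in G$,*
$$\mathbb E_UD_{h\alpha}(p\|p_U)\le\xi,\qquad D_{2h\alpha}(p\|p_\Delta)\le(1+e^{h\alpha})\xi.$$

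*Proof.* Let $W$ be the sum of $h$ independent uniform entries of the list. Shifting both arguments does not change $D_\alpha$. So Lemma 11 and the triangle inequality of Fact A.1 give $\mathbb E_WD_{h\alpha}(p\|p_W)\le he^{(h-1)\alpha}\gamma$.

For a value $v$ and a level $\tau>0$, define
$$A=\{r:p(v,r)>\tau\}\ \subseteq\ B=\{r:e^{h\alpha}p(v,r)>\tau\}.$$
For every $u\in G$,
$$D_{h\alpha}(p\|p_u)=\sum_v\int_0^\infty\big(|A|-|A\cap(B-u)|\big)\,d\tau.$$
The nontrivial Fourier coefficients of $W$ have modulus at most $\lambda^h$. By Parseval and Cauchy–Schwarz,
$$\big|\,\mathbb E_W|A\cap(B-W)|-\mathbb E_U|A\cap(B-U)|\,\big|\le\lambda^h\sqrt{|A||B|}\le\lambda^h|B|.$$
Since $\sum_v\int_0^\infty|B|\,d\tau=e^{h\alpha}$, the first claim follows.

For the second, Fact A.1 gives
$$D_{2h\alpha}(p\|p_\Delta)\le D_{h\alpha}(p\|p_U)+e^{h\alpha}D_{h\alpha}(p\|p_{\Delta-U}).$$
Both $U$ and $\Delta-U$ are uniform, so averaging completes the proof. ∎

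**Proof of Theorem 4(a).** Suppose the inputs differ only at $i$ and $j$, with the same sum $x_i+x_j$. Since $z_j=(x_i+x_j)+(r_i+r_j)-z_i$, the full view is the same function of $(V,x_i+r_i)$ in both worlds. The two laws of this pair are shifts of $p$, so Lemma 12 applies in both directions.

Take $\eta=\epsilon_1$, $\lambda=1/4$ and $\zeta=\delta/(20h)$. Then $2h\alpha=4h\epsilon_1\le1$ and $(1+e^{h\alpha})\xi\le5(h\gamma+4^{-h})\le\delta$. Each client shuffles $LM$ messages. ∎

**Proof of Theorem 4(b).** Repeat step 1 consecutively $T$ times with fresh bits, and use the sum of the $T$ masks in step 2. Take $\eta=1$, $\zeta=e^{-\epsilon_1}/16$ and $\lambda=e^{-\alpha}/16$. Lemma 12 with $h=1$ then has $\xi\le1/4$.

Let $\bar p=\mathbb E_Up_U$, which is invariant under shifts. By convexity, $D_\alpha(\bar p\|p)\le\mathbb E_UD_\alpha(p\|p_{-U})\le1/4$. Write $p=e^{-\alpha}\bar p+f$. The signed measure $f$ has total mass $1-e^{-\alpha}$, and its negative part has mass at most $e^{-\alpha}/4$. Hence
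$$\|f\|_1\le\rho:=1-e^{-\alpha}/2.$$
This decomposition holds in each shuffle conditioned on all earlier values of $V$, since these can be hard-wired into the adversary.

The joint law of the $T$ values of $V$ and client $i$'s total mask is the product of these conditional laws, convolved in the group coordinate. Expand the product. Every term containing a factor $\bar p$ is invariant under shifts, and the one remaining term has $\ell_1$ norm at most $\rho^T$. So changing two honest inputs while preserving their sum moves the view by at most $\rho^T$ in statistical distance.

Any two honest inputs with equal sums are connected by fewer than $n$ such changes. Take $T=\lceil2e^\alpha\ln(n/\delta)\rceil$. ∎

**Corollary 13.** *Let $n\ge4$, $\epsilon\le1$ and $\delta<1/2$. Take a statistical DO shuffler against $t\le n/2$ corruptions with $\epsilon_1\le c\epsilon/\log(1/\delta)$ and $\delta_1\le c\delta/\log(1/\delta)$, for a small constant $c$. One shuffle of $\widetilde O(d/\epsilon^2)$ messages per client, followed by one direct message, gives $(\epsilon,\delta)$-DP mean estimation with error $O(d\log^2(1/\delta)/(n\epsilon)^2)$.*

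*Proof.* Each client is *noisy* with probability $\min\{1,4\ln(4/\delta)/n\}$. A noisy client draws $\nu_i\sim\mathcal N(0,s^2I)$, where $s=O(\sqrt{\log(1/\delta)}/\epsilon)$ makes the Gaussian mechanism $(\epsilon/2,\delta/8)$-DP at sensitivity $3$. The other clients set $\nu_i=0$.

Let $K=\lceil n\sqrt d\rceil$. The clients sum the rounded vectors $\lfloor Kx_i\rceil+\lfloor K\nu_i\rceil$ in $\mathbb Z_q^d$ using Theorem 4(a), with closeness parameters $(\epsilon/2,\delta/8)$. The server divides by $Kn$ and projects onto the unit ball. Rounding contributes $O(1/n^2)$ to the error, and so does wrap-around for a large enough $q=\mathrm{poly}(n,d,s)$. The noise contributes $O(ds^2\log(1/\delta)/n^2)$.

For privacy, change $x_1$ to $x_1'$. Let $\Delta=\lfloor Kx_1'\rceil-\lfloor Kx_1\rceil$, so $\|\Delta\|\le3K$. Except with probability $\delta/4$, some honest $j\ne1$ is noisy. Condition on the noisy set and on all noise except $\nu_j$.

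By Theorem 4(a), the view is $(\epsilon/2,\delta/8)$-close to the one in which client 1 holds $x_1'$ and client $j$ uses the noise $\lfloor K\nu_j-\Delta\rceil$. That noise is $(\epsilon/2,\delta/8)$-close to $\lfloor K\nu_j\rceil$. Fact A.1 completes the proof. ∎

**Corollary 14.** *Let $\epsilon_1$ be constant and $\delta_1\le1/8$. Take any shuffle protocol with a finite message space $\mathcal Y$ in which the honest clients' multiset of messages is $(\epsilon,\delta_0)$-DP. Its output distribution can be reproduced with $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-DP, using $O(\log(n/\delta))$ statistical DO shuffles of $O(|\mathcal Y|\log N)$ messages per client and one direct message.*

*Proof.* Sum the clients' message histograms in $\mathbb Z_{N+1}^{\mathcal Y}$ using Theorem 4(b). The view is within distance $\delta$ of a randomized function of the honest clients' total histogram. ∎

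**Remark (The lower bounds must depend on $N$).** Let the list $w_1,\dots,w_L$ contain all of $G$, and send each $z_i$ through the same shuffle as the bits. The swap in Lemma 11 leaves the $z_i$ unchanged and turns inputs $(x_i,x_j)$ into $(x_i-w_k,x_j+w_k)$. The proof of that lemma shows that the two views are $(\alpha,\gamma)$-close. So exponentially many messages achieve the accuracy of Corollary 13 in one shot.

## 5 Related Work

**DO and other imperfect shufflers.** Gordon et al. [21] initiated the use of DO shufflers in distributed DP. Optimal amplification appears in [26] and in the composition framework of [27]. Balle, Bell and Gascón [5] noted that optimal multi-message summation had not been realized with DO shufflers, and proposed a different relaxation.

Ghazi et al. [19] showed that the split-and-mix protocol of Ishai et al. [22] remains secure with parallel imperfect shufflers whose permutations are drawn independently of the message contents. Our lower bounds do not apply to that model. Theorem 4 allows leakage that depends on the contents. We know of no earlier separation between the DO-shuffle and shuffle models.

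**Lower bounds in the shuffle model.** The closest predecessors of Theorem 1 are the reductions of [11, 12] described in Section 3.1. Asi et al. [2] showed that unbiased protocols need many messages for optimal mean estimation. These bounds weaken polynomially as the number of messages grows, while ours weaken logarithmically.

Cheu and Ullman [13] handle any number of messages by assuming that privacy survives dropouts, and obtain $\Omega(\sqrt d)$ for selection. We make no such assumption. Without it, Bitansky et al. [7] showed that a perfect shuffler can realize any central DP mechanism with essentially the same utility.

**Techniques.** The function $\psi$ is a multiplicative form of McShane's Lipschitz extension [24]. The truncation to pure LDP is standard; see [18]. Corollary 8 uses the information-theoretic method of [14], and Step 2 of Section 3.3 is the projection argument also used in [3]. Lemma 12 rests on the expander mixing lemma. The proof of Theorem 4(b) is an XOR-type amplification, in the tradition of extraction from independent Santha–Vazirani sources [25] and of indistinguishability amplification [23].

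## 6 Conclusion

Used once and as a black box, an $\epsilon_1$-DO shuffler gives no more power than local privacy with parameter $\widetilde O(1/\epsilon_1)$, for any polynomial number of messages and small $\delta$. For high-dimensional mean estimation we found the resulting error up to a constant factor, and a nearly $n$-fold privacy loss is necessary to match a perfect shuffler. Shuffling random bits first and sending the data afterwards removes the barrier.

Two questions remain. Does Theorem 2 hold when privacy is required only for polynomial-time shufflers? And can a constant number of DO shuffles simulate every shuffle protocol that tolerates a constant fraction of corruptions, at an additive loss of $O(\epsilon_1)$?

## A Preliminaries on Differential Privacy

Distributions $p$ and $q$ are *$(\epsilon,\delta)$-close* if $p(E)\le e^\epsilon q(E)+\delta$ and $q(E)\le e^\epsilon p(E)+\delta$ for all events $E$. Equivalently, $D_\epsilon(p\|q)$ and $D_\epsilon(q\|p)$ are both at most $\delta$. A randomizer is *pure $\epsilon_0$-LDP* if its outputs on any two inputs are $(\epsilon_0,0)$-close.

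**Fact A.1 (Basic properties [16]).** Closeness is preserved by post-processing, and
$$D_{\alpha+\alpha'}(p\|q)\le D_\alpha(p\|p')+e^\alpha D_{\alpha'}(p'\|q).$$
Products of $k$ pairs of $(\epsilon',\delta')$-close distributions, with $\epsilon'\le1$, are $(\epsilon'\sqrt{2k\ln(1/\delta'')}+2k\epsilon'^2,\ k\delta'+\delta'')$-close for every $\delta''>0$. For $\epsilon<1$, Gaussian noise of standard deviation $O(\sqrt{\log(1/\delta)}/\epsilon)$ per coordinate makes any two vectors at distance $O(1)$ be $(\epsilon,\delta)$-close.

**Fact A.2 (Binomial noise [15]).** There is a constant $C$ such that the following holds for $\eta\le1$, $\zeta\le1/2$ and $M\ge C\eta^{-2}\ln(1/\zeta)$. If $c$ and $c'$ are independent $\mathrm{Bin}(M,1/2)$ variables, then $(c,c')$ and $(c+1,c'-1)$ are $(\eta,\zeta)$-close.

**Fact A.3 (Clones [18]).** Let $C\sim\mathrm{Bin}(n-1,p)$ and $A\sim\mathrm{Bin}(C,1/2)$, with $pn\ge16\ln(2/\delta)$. Then $(A+1,C-A)$ and $(A,C-A+1)$ are $\big(O(\sqrt{\ln(4/\delta)/(pn)}),\ \delta\big)$-close.
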